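# Verifying the SCAR Assumption for Overlapping Classes: Optimal Sample Complexity with Three Conditionally Independent Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for positive-unlabeled (PU) learning rely on the Selected Completely at Random (SCAR) assumption, under which all positive instances have the same chance of being labeled. A recently proposed test of SCAR has been justified only when the class prior and the hidden positive set are both known. We remove both requirements for features that split into three views which are independent given the class. The classes may overlap. Our test controls the type I error at every sample size. If each view is informative, it is consistent against every violation of SCAR that does not make the labeled instances look exactly like negatives.

Our main result determines, up to constants, the sample size needed to detect a small shift of the labeled mean, with and without the class prior. It covers the dependence on the dimension $d$, the labeled fraction, the class separation and the shift. It assumes bounded covariances and relative propensities, a non-degenerate prior, and labeled data that lean towards the positive class in three views of comparable strength. With the other parameters fixed, the answer is $d^{3/4}$. This compares with $d^{1/2}$ when the true classes are observed, and with at least $d$ for classifying better than chance in the worst case. The exponent $3/4$ is also optimal for balanced spherical Gaussian classes with constant separation.

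## 1 Introduction

In PU learning, some positive instances carry a label, while the other positives are mixed with the negatives in an unlabeled set [1]. Medical records are a typical example: a diagnosis confirms a disease, but its absence does not rule the disease out. The choice of a learning method depends on how the labels were assigned. Under SCAR, the labeled instances form a representative sample of the positive class, and simple corrections of standard classifiers are available [2]. Under the Selected at Random (SAR) assumption, labeling depends on the features, and this dependence usually has to be modeled [3].

Teisseyre, Furmańczyk and Mielniczuk [4] proposed deciding between the two cases by a test. They use the class prior to impute the positive set, and then compare the observed labels with labels redrawn at random within that set. Their bound on the type I error requires the imputed set to equal the true one, which cannot be expected when the classes overlap. They give no bound on the power, and leave the case of an unknown prior for future work. This raises the question of whether SCAR can be verified without finding the positives and without the prior, and at what cost.

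Some structure is indispensable, since any PU distribution is explained by a SCAR model in which all positives are labeled. We assume that the features form three groups, called views, that are independent given the class. This covers naive Bayes models and multi-view models with arbitrary dependence inside each view. After a randomization, it also covers spherical Gaussian classes, which are used in the simulations of [4].

In this work, we give a test that is valid in finite samples and we find the optimal sample size for detecting mean shifts, under the regularity conditions of Section 3.1. The result separates three costs: comparing two samples, not observing the true classes, and not knowing the prior. Table 1 shows that they can lead to three different powers of $d$. Moreover, SCAR can be verified at sample sizes for which no classifier beats chance in the worst case.

*Table 1. Optimal sample size from Theorem 2, for fixed class separation and fixed shift.*

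| Labeled fraction | True classes and prior known | Only prior known | Neither known |
|---|---|---|---|
| constant | $d^{1/2}$ | $d^{3/4}$ | $d^{3/4}$ |
| $d^{-1/6}$ | $d^{2/3}$ | $d^{5/6}$ | $d^{7/8}$ |
| $d^{-1/3}$ | $d^{5/6}$ | $d^{11/12}$ | $d$ |
| $d^{-1/2}$ | $d$ | $d$ | $d$ |

It is classical that three views identify a two-class mixture [5, 6], and the moment identities we use are known [7]. The closest work in PU learning is by Hirose, Narahara and Kanamori [8]. They estimate the prior from conditional independence and test that independence with asymptotically calibrated kernel statistics. Their sampling model, which in the PU case is SCAR, is taken as given. Aliakbarpour, Kumar and Rubinfeld [9] test discrete mixtures whose components are known, can be sampled, or have a simple form. Kong and Valiant [10] showed that the accuracy of the best linear predictor can be estimated from too few data to learn it. To our knowledge, the sample complexities obtained here are new.

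The proofs borrow several techniques: testing along a direction learned on a separate sample [11], uniform median-of-means bounds [12], random-sign alternatives [13], percolation arguments for lower bounds [14], and the splitting of Gaussian observations [15].

## 2 Background

### 2.1 Positive-unlabeled learning

Let $X$ be the feature vector, $Y\in\{0,1\}$ the class and $S\le Y$ the label indicator. We observe $n$ independent copies of $(X,S)$. Table 2 collects the notation. Throughout, $0<\pi<1$ and $\rho>0$.

*Table 2. Notation.*

| Symbol | Meaning |
|---|---|
| $\pi=P(Y=1)$, $\lambda=\pi/(1-\pi)$ | class prior and its odds |
| $e(x)=P(S=1\mid X=x,Y=1)$ | propensity score |
| $c=P(S=1\mid Y=1)$, $\rho=\pi c$ | label frequency and labeled fraction |
| $P_1$, $P_0$, $Q$ | laws of $X$ given $Y=1$, $Y=0$, $S=1$ |

### 2.2 SCAR and three views

SCAR states that $e=c$ almost surely under $P_1$. Since $dQ/dP_1=e/c$, it is equivalent to $Q=P_1$.

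**Assumption 1 (three views).** We have $X=(X^1,X^2,X^3)$ with $X^a\in\mathbb R^d$, and the three views are independent given $Y$.

The assumption places no restriction on $e$. We call a view *informative* if its laws under $P_0$ and $P_1$ differ.

## 3 Verifying SCAR without the positive set

### 3.1 Null and alternative hypotheses

We test $H_0:Q=P_1$ against $H_1:Q\ne P_1$. For quantitative statements, put

$$m_a=E[X^a\mid Y=1]-EX^a,\qquad \nu_a=E[X^a\mid S=1]-EX^a,\qquad \theta_a=\nu_a-m_a .$$

We measure the violation of SCAR by $D=\max_a\|\theta_a\|$. The same difference of means enters the KL statistics of [4]. Each view may first be replaced by any fixed feature map of it.

Fix $\kappa\in(0,1/4]$. Let $\mathcal M=\mathcal M(d,\rho,\Delta)$ consist of the distributions that satisfy Assumption 1, have $P(S=1)=\rho$, and obey, for $a=1,2,3$,

$$\operatorname{Cov}(X^a)\preceq I,\qquad \kappa\le\pi\le1-\kappa,\qquad e\le c/\kappa,$$

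$$\langle\nu_a,m_a\rangle\ge\Delta^2,\qquad \|m_a\|,\|\nu_a\|\le\Delta/\kappa .$$

The second line implies $\|m_a\|,\|\nu_a\|\ge\kappa\Delta$. It says that each view separates the classes by about $\Delta$, and that the labeled instances lean towards the positive class.

The *sample complexity* is the least $n$ for which some test has type I error at most $0.05$ on the SCAR members of $\mathcal M$, and power at least $0.9$ on the members with $D\ge\varepsilon$. The test may depend on $\varepsilon$ and on the parameters of $\mathcal M$. We write $n_{\rm PU}$ when only PU data are available, $n_\pi$ when $\pi$ is also given, and $n_Y$ when both $\pi$ and all $Y_i$ are given.

### 3.2 Testing procedure

We group the observations in fours. A *record* consists of $(X,S)$ from the first observation, and of views $\tilde X^1,\tilde X^2,\tilde X^3$ taken one from each of the other three. Its class $Y$ is that of the first observation. Put $Z^a=X^a-\tilde X^a$.

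A *score* of view $a$ is a bounded function $f(X^a,\tilde X^a)$ that changes sign when its arguments are swapped. Write $m(f)=E[f\mid Y=1]$ and $\nu(f)=E[f\mid S=1]$. A *product* is a function $F=f_1\cdots f_k$ of $k\in\{1,2,3\}$ scores from distinct views. Define

$$\gamma_1(\lambda)=0,\qquad\gamma_2(\lambda)=\lambda,\qquad\gamma_3(\lambda)=\lambda(1-\lambda).$$

Lemma 1 below shows that SCAR implies

$$E[F\mid S=1]=\prod_j m(f_j),\qquad EF=\gamma_k(\lambda)\prod_j m(f_j).\tag{1}$$

The test checks whether these equations are compatible with the data.

**Algorithm 1.** The input consists of $N$ records, a level $\alpha$, and a finite set of scores chosen independently of these records.

1. Let $R$ be the number of products and put $\Lambda=\log(8R/\alpha)$.
2. For each product $F$, with known bound $|F|\le L_F$, compute the interval
$$\bar F\pm\Big(\sqrt{2V\Lambda/N'}+5L_F\Lambda/(N'-1)\Big).$$
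Here $\bar F$ and $V$ are the sample mean and variance over $N'$ records. Call the interval $I(F)$ when all records are used, and $I_1(F)$ when only the labeled ones are used. If $N'<2$, the interval is $\mathbb R$.
3. Accept $H_0$ if there are $\lambda'>0$ and numbers $u(f)$, one for each score, such that every product satisfies
$$\prod_j u(f_j)\in I_1(F),\qquad \gamma_k(\lambda')\prod_j u(f_j)\in I(F).$$
Otherwise reject. If $\pi$ is known, allow only $\lambda'=\lambda$.

### 3.3 Choice of scores

**Indicator scores.** Enumerate a countable algebra that generates the Borel sets of $\mathbb R^d$. In each view, use $1_B(X^a)-1_B(\tilde X^a)$ for the first $N$ sets $B$.

**Linear scores.** Form three batches of $N=\lfloor n/12\rfloor$ records and put $\ell=N\rho$. Let $[x]_L$ denote truncation to $[-L,L]$. The constants $C_0,C_1$ are large and depend only on $\kappa$.

The first batch gives unit vectors $v_a$ by one of two rules. Each rule comes with a number $t$.

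- *Mean rule.* Normalize the mean of $Z^a$ over the labeled records. Put $t=\min\{\Delta,\Delta^2\sqrt{\ell/d}\}$.
- *Median rule.* Split half of the batch into $\lceil C_1d\rceil$ equal blocks and fix $b\ne a$. Choose unit vectors $v_a,w$ that maximize the median of the block means of $\langle v_a,Z^a\rangle\langle w,Z^b\rangle$. Orient $v_a$ so that the labeled mean of $\langle v_a,Z^a\rangle$ in the other half is nonnegative. Put $t=\Delta$.

Set $g_a=[\langle v_a,Z^a\rangle]_{C_0/t}$. These scores may be only weakly correlated with $Y$, but this suffices to estimate $m_a$. Indeed, if $\lambda,u_a>0$, $M_{ab}=\lambda u_au_b$ and $M_{123}=\lambda(1-\lambda)u_1u_2u_3$, then

$$\lambda^{-1/2}-\lambda^{1/2}=\frac{M_{123}}{\sqrt{M_{12}M_{13}M_{23}}},\qquad u_1^2=\frac{M_{12}M_{13}}{\lambda M_{23}},\tag{2}$$

and similarly for $u_2,u_3$. On the second batch, insert the sample means of $g_ag_b$ and $g_1g_2g_3$ into (2) to obtain $\hat\lambda$ and $\hat u_a$. Use $\hat\lambda=\lambda$ if the prior is known. With $\hat\nu_a$ the labeled mean of $Z^a$ in this batch and a fixed $b\ne a$, put

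$$\hat\theta_a=\hat\nu_a-\frac{\overline{Z^ag_b}}{\hat\lambda\hat u_b},\qquad f_a=\left[\frac{\langle\hat\theta_a,Z^a\rangle}{\|\hat\theta_a\|}\right]_{1/\sigma},\qquad \sigma=\frac1{\sqrt\ell}+\frac1{t\sqrt N}.$$

An undefined score is set to zero. Finally, run Algorithm 1 on the third batch with the six scores $f_a,g_a$. With the mean rule, the procedure takes $O(nd)$ arithmetic operations and one feasibility problem of fixed size.

## 4 Theoretical justifications

The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve constants that depend only on $\kappa$.

### 4.1 Type I error and consistency

We first record the moment identities and the stability of (2).

**Lemma 1.** *Under Assumption 1, $E[f\mid Y=0]=-\lambda m(f)$ for every score, and the second equation in (1) holds. Under SCAR, the first holds as well.*

*Proof.* Antisymmetry gives $Ef=0$, which is the first claim. The pairs $(X^a,\tilde X^a)$ are independent given $Y$. Hence
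$$EF=\big(\pi+(1-\pi)(-\lambda)^k\big)\prod_j m(f_j)=\gamma_k(\lambda)\prod_j m(f_j).$$
Under SCAR, these pairs have the same joint law given $S=1$ as given $Y=1$. ∎

The proof needs only integrability, so on $\mathcal M$ it also applies to the coordinates of $Z^a$.

**Lemma 2.** *Let positive parameters $(\lambda,u)$ and $(\lambda',u')$ generate moments $M$ and $M'$ as in Section 3.3, with $\kappa\le\lambda\le1/\kappa$. Suppose that $|M'_{ab}-M_{ab}|\le\eta M_{ab}$ for all pairs, where $\eta\le1/2$. Suppose also that either $\lambda'=\lambda$ or $|M'_{123}-M_{123}|\le\eta u_1u_2u_3$. Then $\lambda'/\lambda$ and all $u'_a/u_a$ lie in $[e^{-C\eta},e^{C\eta}]$.*

*Proof.* In the second case, the first ratio in (2) changes by $O(\eta)$. It equals $-2\sinh(\frac12\log\lambda)$, whose derivative in $\log\lambda$ has modulus at least one. Thus $|\log(\lambda'/\lambda)|\lesssim\eta$ in both cases. The second formula in (2) gives the rest. ∎

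**Theorem 1.** *Let Assumption 1 hold.*

*(i) Under SCAR, Algorithm 1 rejects with probability at most $\alpha$, for every $N$ and every choice of scores.*

*(ii) If all three views are informative and $Q\notin\{P_0,P_1\}$, its power with indicator scores tends to one.*

*Proof.* (i) For $N'$ i.i.d. variables in $[0,1]$, Theorem 4 of [16] states that, with probability at least $1-\delta$, the expectation exceeds the sample mean by at most
$$\sqrt{2V\log(2/\delta)/N'}+7\log(2/\delta)/(3(N'-1)).$$
Apply this to the rescaled $F$ and $-F$ with $\delta=\alpha/(4R)$, conditioning on the labels in the case of $I_1(F)$. With probability at least $1-\alpha$, all intervals cover their expectations. The choice $(\lambda',u)=(\lambda,m)$ is then feasible by Lemma 1.

(ii) Here $\Lambda=O(\log N)$ for fixed $\alpha$. Almost surely, the intervals of each fixed product shrink to the true expectations. On this event, suppose that the test accepts for infinitely many $N$, with feasible points $(\lambda',u)$.

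Choose indicator scores $g_a$ with $m(g_a)>0$. The products $\lambda'u(g_a)u(g_b)$ have positive limits. Along a subsequence, the three numbers $u(g_a)$ therefore share one fixed sign.

If this sign is positive, Lemma 2 gives $\lambda'\to\lambda$ and $u(g_a)\to m(g_a)$. The constraint $I(fg_b)$ then gives $u(f)\to m(f)$ for every $f$. If the sign is negative, apply this argument to $(1/\lambda',-\lambda'u)$, which predicts the same values of $EF$. We obtain $u(f)\to-\lambda m(f)$.

The constraints $I_1(F)$ now yield $E[F\mid S=1]=E[F\mid Y=y]$ for one $y$ and all products. Averaging over the $\tilde X^a$, we see that $Q$ and $P_y$ agree on all products of the functions $1_B(X^a)-P(X^a\in B)$ from distinct views. They thus agree on a generating family of rectangles. Hence $Q=P_y$, a contradiction. ∎

Neither condition in (ii) can be dropped. If $Q=P_0$ and $\rho\le1-\pi$, exchanging the classes gives a SCAR model with the same observed law.

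Two informative views are not enough even with a known prior. On $\{-1,1\}^2$, take $\pi=1/2$ and the class densities
$$p_\pm=(1\pm x_1/2)(1\pm x_2/2),\qquad p'_\pm=(1\pm2x_1/3)(1\pm3x_2/8)$$
relative to the uniform law. The first model with $e=1/2$ and the second with $e=p_+/(2p'_+)$ give the same law of $(X,S)$.

### 4.2 Sample complexity

The main result involves six quantities:

$$A_1=\frac{\sqrt d}{\rho\varepsilon^2},\qquad A_2=\frac{\sqrt d}{\Delta^2\varepsilon^2},\qquad A_3=\frac{d^{3/4}}{\rho^{1/2}\Delta^2\varepsilon},$$

$$A_4=\frac1{\Delta^4\varepsilon^2},\qquad A_5=\frac{d^{3/4}}{\rho^{3/4}\Delta^{5/2}\varepsilon^{1/2}},\qquad A_6=\frac d{\Delta^4}.$$

**Theorem 2.** *For the class $\mathcal M$, uniformly over $d\ge1$, $0<\rho\le1/4$, $0<\Delta\le1/4$ and $0<\varepsilon\le\Delta/10$,*

$$n_Y\asymp A_1,\qquad n_\pi\asymp A_1+A_2+A_3,$$

$$n_{\rm PU}\asymp A_1+A_2+A_3+A_4+\min\{A_5,A_6\}.$$

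*The last two orders are attained by Algorithm 1 with linear scores. The mean rule suffices if $\pi$ is known or if $\rho\ge\varepsilon^2/\Delta^2$.*

By Theorem 1(i), these optimal tests keep their level on all three-view SCAR distributions, including those outside $\mathcal M$. We prove the upper and lower bounds in turn.

### 4.3 Upper bounds

On $\mathcal M$, every unit vector $w$ satisfies $E[\langle w,Z^a\rangle^2\mid Y]\le2/\kappa$. Let $F$ be a product of such linear forms from distinct views, truncated or not. Conditional independence and $e/c\le1/\kappa$ give

$$EF^2\lesssim1,\qquad E[F^2\mid S=1]\lesssim1.\tag{3}$$

In particular, truncating a unit linear form at $L$ changes its mean given $Y=1$ or $S=1$ by $O(1/L)$.

Below we discard a bounded number of events. By enlarging constants, we make their total probability less than $0.1$. Outside such events, a centered vector $\chi$ with covariance at most $s^2I$ satisfies, for a fixed $w$,

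$$|\langle\chi,w\rangle|\lesssim s\|w\|,\qquad\|\chi\|\lesssim s\sqrt d,\tag{4}$$

by Markov's inequality. Each batch or half-batch also contains at least $\ell/4$ labeled records. Given the labels, these records are i.i.d., so (4) applies to the error of a labeled mean with $s\asymp\ell^{-1/2}$.

Let $K$ be a sufficiently large constant. The other constants do not depend on it.

**Lemma 3.** *Suppose that $\ell\Delta^2\ge K$ and, for the median rule, that $N\ge KA_6$. Outside the discarded events, $\langle v_a,m_a\rangle\gtrsim t$ and $\langle v_a,\nu_a\rangle\gtrsim t$.*

*Proof.* Consider the mean rule. By (4), the inner products of the labeled mean with $m_a$ and $\nu_a$ are at least $\kappa^2\Delta^2-C\Delta/\sqrt\ell\gtrsim\Delta^2$. Its norm is $O(\Delta+\sqrt{d/\ell})$. Dividing proves the claim.

Consider the median rule with $J$ blocks. For unit $v,w$, a block mean has expectation $\lambda\langle v,m_a\rangle\langle w,m_b\rangle$. By (3), it deviates from this by more than $C\sqrt{J/N}$ with probability at most $1/4$.

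These deviation events are defined by two polynomial inequalities of bounded degree with $2d$ parameters, so they form a class of VC dimension $O(d)$ [17]. The expected maximal difference between their frequencies and probabilities is therefore $O(\sqrt{d/J})$ [18, Section 8.3]. For large $C_1$, fewer than half of the blocks deviate, simultaneously for all $v,w$. Thus every median is within $O(\sqrt{d/N})$ of the corresponding expectation.

The maximizer consequently satisfies $|\langle v_a,m_a\rangle|\ge(1-C/\sqrt K)\|m_a\|$. One of $\pm v_a$ is then within $\kappa^2/2$ of $m_a/\|m_a\|$, and its inner products with $m_a$ and $\nu_a$ are at least $\kappa\Delta/2$. The orientation step has error $O(\ell^{-1/2})$, so it selects this vector. ∎

**Lemma 4.** *Take $\alpha=0.05$. In addition to the conditions of Lemma 3, suppose that*

$$\ell\varepsilon^2\ge K\sqrt d,\qquad Nt^2\varepsilon^2\ge K\sqrt d,\tag{5}$$

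*and, if $\pi$ is unknown, that*

$$Nt^6\varepsilon^2\ge K\Delta^2.\tag{6}$$

*Then the test with linear scores has power at least $0.9$ on the members of $\mathcal M$ with $D\ge\varepsilon$.*

*Proof.* Put $\eta=(Nt^6)^{-1/2}$ if $\pi$ is unknown, and $\eta=(Nt^4)^{-1/2}$ otherwise. The first condition in (5) gives $t^2\ge\Delta^2/\sqrt d$ and $t^2\ell\ge K$. In both cases we therefore have

$$\sigma d^{1/4}\le2\varepsilon/\sqrt K,\qquad\eta\Delta\le\varepsilon/\sqrt K,\qquad t^2\ell\ge K.\tag{7}$$

By Lemma 3, for large $C_0$ we also have $m(g_a)\gtrsim t$ and $\nu(g_a)\gtrsim t$.

*Second batch.* Fix a view with $T:=\|\theta_a\|\ge\varepsilon$. By (3), the sample moments inserted into (2) have errors $O(N^{-1/2})$. Lemma 2 gives $\hat\lambda\hat u_b=(1+O(\eta))\lambda m(g_b)$. Since $E[Z^ag_b]=\lambda m(g_b)m_a$, we can write

$$\hat\theta_a=\theta_a-rm_a+\chi_1-(1+r)\chi_2,\qquad |r|\lesssim\eta .$$

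Here $\chi_1=\hat\nu_a-\nu_a$ and $\chi_2=\overline{Z^ag_b}/(\lambda m(g_b))-m_a$. Both satisfy (4) with $s\asymp\sigma$. Using (7), we obtain

$$\langle\hat\theta_a,\theta_a\rangle\ge T^2/2,\qquad|\langle\hat\theta_a,m_a\rangle|\lesssim\Delta T,\qquad\|\hat\theta_a\|\lesssim T+\sigma\sqrt d .$$

For $w=\hat\theta_a/\|\hat\theta_a\|$, it follows that $\langle w,\theta_a\rangle>0$ and

$$\frac{\sigma+\eta|\langle w,m_a\rangle|}{\langle w,\theta_a\rangle}\lesssim\frac{\sigma T+\sigma^2\sqrt d+\eta\Delta T}{T^2}\lesssim\frac1{\sqrt K}.\tag{8}$$

*Third batch.* Apply Markov's inequality and (3) to the sample means and variances. Every point of $I(F)$ is within $O(N^{-1/2}+L_F/N)$ of $EF$. Every point of $I_1(F)$ is within $O(\ell^{-1/2}+L_F/\ell)$ of $E[F\mid S=1]$.

For single scores, $L_F\lesssim\sqrt\ell$. For $f_ag_b$ and for the pairwise products of the $g$'s, $L_F\lesssim\sqrt N$. The latter bound also holds for $g_1g_2g_3$ when $\pi$ is unknown. The errors used below are thus $O(\ell^{-1/2})$ and $O(N^{-1/2})$, respectively.

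Suppose that $(\lambda',u)$ is feasible. The labeled constraints and $t^2\ell\ge K$ force $u(g_1),u(g_2),u(g_3)>0$. Lemma 2 then gives $\lambda'u(g_b)=(1+O(\eta))\lambda m(g_b)$. The constraints $I(f_ag_b)$ and $I_1(f_a)$ yield, respectively,

$$u(f_a)=(1+O(\eta))\,m(f_a)+O(\sigma),\qquad u(f_a)=\nu(f_a)+O(\sigma).$$

Truncation gives $m(f_a)=\langle w,m_a\rangle+O(\sigma)$ and $\nu(f_a)=\langle w,\nu_a\rangle+O(\sigma)$. Subtracting, we find $\langle w,\theta_a\rangle\lesssim\sigma+\eta|\langle w,m_a\rangle|$. This contradicts (8) for large $K$, so the test rejects. ∎

*Proof of the upper bounds in Theorem 2.* Substitute the value of $t$ for the mean rule. Then (5) holds when $N\ge K(A_1+A_2+A_3)$, and (6) holds when $N\ge K(A_4+A_5)$. For the median rule, all conditions hold when $N\ge K(A_1+A_2+A_4+A_6)$. Together with Theorem 1(i), this bounds $n_\pi$ and $n_{\rm PU}$. If $\rho\ge\varepsilon^2/\Delta^2$, then $A_5\le A_3$, so the mean rule suffices.

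For $n_Y$, average $(S/\rho-Y/\pi)Z^a$ over each of two batches. The inner product of the two averages has mean $\|\theta_a\|^2$ and variance $O(\|\theta_a\|^2/\ell+d/\ell^2)$. Reject if it exceeds $\varepsilon^2/2$ in some view. By Chebyshev's inequality, $N\ge KA_1$ is enough. ∎

### 4.4 Lower bounds

We compare a random SCAR model with three random alternatives. It suffices to show that the averaged laws of the sample are within total variation distance $1/2$.

**The models.** Put $q=16\Delta^2$ and $\tau=\varepsilon/\sqrt q\le1/40$. Under a reference measure, the views are independent and each equals zero with probability $1-q$. Otherwise $X^a=o\sqrt{d/q}\,\mathbf e_j$, with a uniform sign $o$ and a uniform basis vector $\mathbf e_j$. In that case, the observation *occupies the cell* $(a,j)$.

Draw independent uniform hidden signs $\xi_{a,j}$ and $\zeta_j$, once for the whole sample. Set $x_a=o\,\xi_{a,j}$ and, for the first view, $z=o\,\zeta_j$. These variables are zero when the view is zero. All densities are relative to the reference measure.

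- **Null.** The prior is $1/2$ and the class densities are $p_\pm=\prod_a(1\pm x_a/2)$. The labeled density is $p_+$.
- **Alternative I.** The prior and classes are as in the null. The labeled density is $(1+x_1/2+\tau z)(1+x_2/2)(1+x_3/2)$.
- **Alternative II.** The prior is $1/2$ and the class densities are $(1\pm(x_1/2+\tau z))(1\pm x_2/2)(1\pm x_3/2)$. The labeled density is $p_+$.
- **Alternative III.** Let $\beta_1=1/2+\tau$ and $\beta_0=1/(4\beta_1)$. The prior is $\beta_0/(\beta_0+\beta_1)$, and the positive and negative densities are $\prod_a(1+\beta_1x_a)$ and $\prod_a(1-\beta_0x_a)$. The labeled density is $p_+$.

In each model, $0.47\le\pi\le0.5$, and the ratio $e/c$ of the labeled density to the positive density is at most $1.2$. With $c=\rho/\pi$, we thus have $e\le1$. Moreover,
$$E[X^a(X^a)^\top]=I,\qquad\|m_a\|,\|\nu_a\|\le2.1\Delta,\qquad\langle\nu_a,m_a\rangle\ge3.8\Delta^2.$$
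All models belong to $\mathcal M$, and each alternative has $D=\tau\sqrt q=\varepsilon$.

**The term $A_1$.** Reveal $\xi$ and all classes. Under Alternative I, $e=c(1+\tau z/(1+x_1/2))$ with $c=2\rho\le1/2$. The likelihood ratios of one observation satisfy

$$E_0[L_\zeta L_{\zeta'}]=1+\omega\langle\zeta,\zeta'\rangle/d,\qquad\omega=\frac{2c\,\varepsilon^2}{3(1-c)}.$$

Hence the chi-square divergence of the averaged alternative from the null obeys
$$1+\chi^2\le E\exp(n\omega\langle\zeta,\zeta'\rangle/d)\le\exp(n^2\omega^2/(2d)).$$
This proves $n_Y\gtrsim A_1$.

**A more informative experiment.** Under the null, the density of $X$ is
$$p=1+(x_1x_2+x_1x_3+x_2x_3)/4\ge3/4.$$
Under II and III, it is $p+(1-2\rho)r$, where, respectively,

$$r=\frac{\tau z(x_2+x_3)}{2(1-2\rho)},\qquad r=\frac{(\beta_1-\beta_0)x_1x_2x_3}{4(1-2\rho)}.$$

In both cases $|r|\le2\tau$. Put $r=0$ for the null.

Give each observation a visible type $+$, $-$ or $0$, with probabilities $\rho,\rho,1-2\rho$ and conditional densities $p_+,p_-,p+r$. Setting $S=1$ exactly for type $+$ reproduces the law of $(X,S)$. It is therefore enough to treat this experiment.

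We call observations of type $\pm$ *roots*. The *skeleton* consists of the types and the occupied cells. Its law depends neither on the model nor on the hidden signs, and types are independent of cells.

Fix the skeleton and $\xi$. Suppose that $r$ is present only on a set $\mathcal I$ of type-0 observations determined by the skeleton. For III, independence gives

$$1+\chi^2\le\exp(C\tau^2|\mathcal I|).\tag{9}$$

For II, let $\mathcal I_j$ be the members of $\mathcal I$ in cell $(1,j)$, and put $W=\sum_j\binom{|\mathcal I_j|}2$. There are numbers $0\le\omega_i\le C\tau^2$ such that

$$1+\chi^2=\prod_jE\prod_{i\in\mathcal I_j}(1+\zeta_j\zeta'_j\omega_i)\le\prod_j\sum_{k\ge0}\binom{|\mathcal I_j|}{2k}(C\tau^2)^{2k}\le\exp(C^2\tau^4W).\tag{10}$$

The last step uses $\binom h{2k}\le\binom h2^k/k!$. A bound $1+\chi^2\le e^x$ implies total variation at most $\sqrt x$. By convexity, it remains to make $\tau^2E|\mathcal I|$ or $\tau^4EW$ small.

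**The terms $A_2$ and $A_4$.** Let $\mathcal I$ consist of the type-0 observations on which $r$ is not identically zero. For II and III, respectively,

$$\tau^4EW\le\tau^4n^2d\,(2q^2/d)^2\asymp(n/A_2)^2,\qquad\tau^2E|\mathcal I|\le\tau^2nq^3\asymp n/A_4 .$$

Alternative II has the same prior as the null. Thus $n_\pi\gtrsim A_2$ and $n_{\rm PU}\gtrsim A_4$.

**The terms $A_3$ and $\min\{A_5,A_6\}$.** Assume that $\delta:=3nq^2/d\le1/10$. This holds when $n$ is at most a small multiple of $A_6$.

Form the bipartite graph that joins each observation to its cells. An observation occupies $k$ given distinct cells with probability at most $(q/d)^k$. The expected number of cycles is therefore at most
$$\sum_{k\ge2}(3d)^kn^k(q/d)^{2k}=\sum_{k\ge2}\delta^k<0.02.$$
We discard skeletons with a cycle, and restrict the expectations below to forests.

Call a cell of observation $i$ *anchored* if it is connected to a root after $i$ is removed. For III, let $\mathcal I$ consist of the type-0 observations with three anchored cells. For II, take those that occupy a cell in view 1 and have an anchored cell in view 2 or 3.

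**Lemma 5.** *On a forest, deleting $r$ outside $\mathcal I$ does not change the sample density averaged over the hidden signs.*

*Proof.* Expand the product of the $n$ densities. Each term selects one monomial per observation, and each monomial involves a view at most once. The term therefore selects a set of edges.

If its average over $\xi,\zeta$ is nonzero, every cell has even degree in the selected subgraph. A type-0 observation cannot have degree one, because $p+r$ has no linear monomial. All leaves of this subforest are thus roots. Following any selected edge away from a type-0 observation, we must reach a root, so the cell on that edge is anchored. Hence a nonzero term uses $r$ only at observations in $\mathcal I$. ∎

We may now delete $r$ outside $\mathcal I$, then condition on $\xi$, and apply (9) or (10). The expected number of paths from a given cell to a root is at most

$$\sum_{k\ge0}\delta^k\cdot2n\rho q/d\le\psi:=3n\rho q/d .$$

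In a forest, the three anchoring paths of an observation in III use disjoint sets of other observations. The same holds for the two anchoring paths of a pair counted by $W$. Since observations are independent, summing over these disjoint paths gives, for II and III respectively,

$$\tau^4EW\le\tau^4n^2d\,(2q^2/d)^2\psi^2\asymp(n/A_3)^4,$$

$$\tau^2E|\mathcal I|\le\tau^2nq^3\psi^3\asymp(n/A_5)^4 .$$

Therefore $n_\pi\gtrsim\min\{A_3,A_6\}$ and $n_{\rm PU}\gtrsim\min\{A_5,A_6\}$. Finally, $A_3=\sqrt{A_1A_6}$ implies $A_3\le A_1+\min\{A_3,A_6\}$. Since $n_Y\le n_\pi\le n_{\rm PU}$, Theorem 2 follows. ∎

The null model above also shows that verification needs fewer observations than learning.

**Corollary 1.** *Fix $\rho,\Delta,\varepsilon$ as in Theorem 2. Then $n_{\rm PU}$ is of order $d^{3/4}$. If $n=o(d)$, every learning rule has expected classification error at least $1/2-o(1)$ on some SCAR member of $\mathcal M$ with $\pi=1/2$.*

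*Proof.* The first claim follows from Theorem 2. Under the null model, a new observation shares a cell with the sample with probability at most $3nq^2/d$. Otherwise, after averaging over $\xi$, its class is independent of its features and the sample. ∎

### 4.5 Gaussian classes

The preceding lower bounds use sparse categorical features. We now show that the exponent $3/4$ persists for Gaussian ones.

**Theorem 3.** *Consider the models with $\pi=1/2$ and $X\mid Y\sim N((2Y-1)\mu,I_d)$, where $\mu$ is unknown and $1\le\|\mu\|\le3$. Assume that $P(S=1)=\rho$, $e\le2c$ and $\langle\nu,\mu\rangle\ge1$, where $\nu=E[X\mid S=1]$. For $d\ge2$, $\rho\le1/4$ and $\varepsilon\le1/10$, the sample complexity of testing SCAR against $\|\nu-\mu\|\ge\varepsilon$ is of order*

$$\frac{\sqrt d}{\rho\varepsilon^2}+\frac{d^{3/4}}{\sqrt\rho\,\varepsilon}.$$

*Proof. Upper bound.* Draw independent standard Gaussian vectors $G_1,G_2,G_3$, with average $\bar G$. Set $X^a=(X+\sqrt3(G_a-\bar G))/4$. Given $Y$, these views are jointly Gaussian and uncorrelated, hence independent. They determine $X$, and $m_a=\mu/4$, $\nu_a=\nu/4$. The bound $e\le2c$ gives $\|\nu-\mu\|\le\sqrt2$. Theorem 2 therefore applies with $\Delta=1/4$, $\kappa=1/5$ and shift $\varepsilon/4$.

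*Lower bound, first term.* Let $k=\lfloor d/2\rfloor$ and write $X=(V,U)$ with $V,U\in\mathbb R^k$. Any remaining coordinate is pure noise. Draw $\zeta,\zeta'$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. Put $s=\langle\zeta,U\rangle$ and $r=\langle\zeta,\zeta'\rangle$. We have

$$Ee^{xr}\le e^{x^2/(2k)},\qquad Ee^{xr^2}\le(1-2x/k)^{-1/2},\tag{11}$$

the second for $0\le x<k/2$.

Fix $\mu=(\xi,0)$ with $\|\xi\|=2$. Compare $e=c$ with $e=c(1+2\varepsilon\operatorname{sign}s)$, which shifts the mean by $2\varepsilon E|s|\ge\varepsilon$. For one observation, $E_0[L_\zeta L_{\zeta'}]-1$ is an odd function of $r$, bounded in modulus by $C\rho\varepsilon^2|r|$. Hence
$$1+\chi^2\le E\cosh(Cn\rho\varepsilon^2r)\le\exp(C^2n^2\rho^2\varepsilon^4/k),$$
which gives the first term.

*Lower bound, second term.* This term is the geometric mean of the first term and $d$. As in Section 4.4, we may therefore assume that $n/d$ is below a small constant. In particular, $k$ is large.

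Draw $\xi\sim N(0,4I/k)$. The null has $\mu=(\xi,0)$ and $e=c$. The alternative has

$$\mu=(\xi,\varepsilon\zeta),\qquad e=c\,h(s)\exp(-\varepsilon s+\varepsilon^2/2).$$

Here $h$ is the indicator of $|s|\le1/(4\varepsilon)$, normalized to have standard Gaussian mean one. Then $e\le2c$ and $\nu=(\xi,0)$, so the shift is $\varepsilon$. Both models satisfy the assumptions with probability at least $0.99$.

Mark each negative observation with probability $c\,h(s)\exp(\varepsilon s+\varepsilon^2/2)$ under the alternative, and with probability $c$ under the null. Reveal the marks. Call labeled and marked observations roots, and write $y_i=2Y_i-1$.

The joint law of the $V_i$, the $y_i$ and the root set is the same under both hypotheses. Given these variables and $\zeta$, the $U_i$ are independent. Their likelihood ratios against the null are

$$h(s)\ \text{ for roots},\qquad\frac{\exp(y_i\varepsilon s-\varepsilon^2/2)-c\,h(s)}{1-c}\ \text{ otherwise}.$$

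These functions have mean one and bounded $L^2$ norms. Their first Hermite coefficients are $0$ and $y_i\varepsilon/(1-c)$. For standard Gaussians with correlation $r$, the Hermite expansion gives $E[L(s)L'(s')]=\sum_j\hat L_j\hat L'_jr^j$. Conditionally on the $V_i$, the roots and their classes, we thus obtain

$$1+\chi^2\le E\exp\big(\omega r\langle y,y'\rangle+Cnr^2\big),\qquad\omega=\varepsilon^2/(1-c)^2.\tag{12}$$

Here $y,y'$ are independent draws from the posterior law of the non-root classes, independent of $r$.

Integrating out $\xi$ shows that this posterior is proportional to $\exp(\frac12y^\top Jy+\langle H,y\rangle)$, where

$$J_{ij}=\frac{\langle V_i,V_j\rangle}{n+k/4},\qquad H_i=\frac{\langle V_i,\sum_{j\text{ root}}y_jV_j\rangle}{n+k/4}.$$

The matrix with rows $V_i$ is a standard Gaussian matrix plus a matrix of norm $\sqrt n\|\xi\|$. With probability at least $0.97$, its singular values are $\sqrt k+O(\sqrt n)$ [18, Theorem 4.6.1]. Subtracting a multiple of the identity from $J$ does not change the posterior, so we may then assume $0\preceq J\preceq I/2$.

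Eldan, Koehler and Zeitouni [19, Theorem 1 and Remark 14] prove that such a law has covariance at most $(1-\|J\|)^{-1}I\preceq2I$, for every $H$. Its log-partition function therefore has Hessian at most $2I$ in $H$. By symmetry, the gradient vanishes at $H=0$. The posterior mean $M$ consequently satisfies

$$\|M\|\le2\|H\|,\qquad Ee^{\langle w,y\rangle}\le e^{\langle w,M\rangle+\|w\|^2}.$$

Applying the second inequality twice gives $Ee^{x\langle y,y'\rangle}\le e^{x\|M\|^2+2nx^2}$. Now (11), (12) and the Cauchy–Schwarz inequality yield

$$1+\chi^2\le\exp(16\omega^2\|H\|^4/k)\,(1-Cn/k)^{-1/4}.$$

Given that there are $L$ roots, their signed sum is $L\xi+\sqrt L\,G$, where $G$ is standard Gaussian and independent of $\xi$ and the non-roots. Its inner product with a non-root $V_i$ has second moment $O(L^2+Lk)=O(Lk)$. Since $EL=2n\rho$, we get $E\|H\|^2\lesssim n^2\rho/k$.

By Markov's inequality, the exponent above is $O(\varepsilon^4n^4\rho^2/d^3)$ with probability at least $0.99$. The total variation distance is thus below $1/2$ when $n$ is also at most a small multiple of $d^{3/4}/(\sqrt\rho\,\varepsilon)$. ∎

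## 5 Conclusions

With three conditionally independent views, SCAR can be tested for overlapping classes without the class prior and without recovering the positive set. On the class $\mathcal M$, Theorem 2 gives the cost of each missing piece of information up to constants. The test can succeed before classification is possible because it only needs scores that are weakly correlated with the class.

The results have limitations. A rejection is evidence against SCAR and Assumption 1 jointly, so the views must be justified by the application. The rates concern mean shifts, while for other alternatives we prove only consistency. The linear scores are tuned with $\rho$, $\Delta$ and $\kappa$, which affect the power but not the level. We give no efficient implementation of the median rule, which is needed only when the prior is unknown and labels are scarce. The constants have not been optimized, and we report no experiments.

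## References

1. J. Bekker and J. Davis. Learning from positive and unlabeled data: a survey. *Machine Learning*, 109:719–760, 2020.
2. C. Elkan and K. Noto. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.
3. J. Bekker, P. Robberechts and J. Davis. Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*, 2019.
4. P. Teisseyre, K. Furmańczyk and J. Mielniczuk. Verifying the selected completely at random assumption in positive-unlabeled learning. arXiv:2404.00145, 2024.
5. P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31, 2003.
6. E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.
7. A. Jaffe, B. Nadler and Y. Kluger. Estimating the accuracies of multiple classifiers without labeled data. *AISTATS*, 2015.
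8. Y. Hirose, A. Narahara and T. Kanamori. Mixture proportion estimation and weakly-supervised kernel test for conditional independence. arXiv:2604.07191, 2026.
9. M. Aliakbarpour, R. Kumar and R. Rubinfeld. Testing mixtures of discrete distributions. *COLT*, 2019.
10. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
11. I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 30, 2024.
12. J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv preprint, 2020.
13. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.
14. Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv preprint, 2018.
15. A. Neufeld, A. Dharamshi, L. Gao and D. Witten. Data thinning for convolution-closed distributions. *Journal of Machine Learning Research*, 25, 2024.
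16. A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
17. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. arXiv:2007.08200, 2020.
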